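# Filter-and-Thin Training: Kernel Machines with Nonsmooth Losses in Nearly Optimal Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an algorithm that trains a kernel machine with any convex Lipschitz loss, including the hinge loss, in running time that is optimal up to logarithmic factors. If the covariance eigenvalues decay as $j^{-1/p}$, it attains the minimax excess risk $O(N^{-1/2})$ from $N$ examples in $\tilde O(N^{\max\{1,2p\}})$ arithmetic operations. The known Nyström guarantee needs $N^{1+p}$ operations just to form its kernel block. In particular, a support vector machine can be trained in nearly linear time once the eigenvalues decay as $j^{-2}$, and this threshold is sharp. The algorithm treats the kernel as a black box and never inverts or factors a matrix.

## 1 Introduction

Large kernel machines are usually trained in one of two ways. Stochastic methods avoid linear algebra, but they compare each new example with all current support vectors, so they take $N^2$ time on $N$ examples. Low-rank methods compare each example with only $m$ landmarks. They profit from a decaying spectrum, but they must form an $N\times m$ kernel block, orthogonalize the landmarks, and then solve a convex problem. Even for a fast polynomial decay, neither approach runs in nearly linear time.

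The cost is highest for nonsmooth losses. Suppose the covariance eigenvalues decay as $j^{-1/p}$ for some $p\in(0,1)$. For the hinge loss, the Nyström method attains excess risk $O(N^{-1/2})$ with about $m=N^p$ landmarks, at a cost of $O(Nm^2)$ plus $O(Nm)$ per iteration [8]. Without any decay, $N^2$ operations are necessary [6]. This leaves open how much time training takes when the spectrum does decay, and whether nearly linear time is possible for a general kernel with polynomial decay.

We answer both questions with *Filter-and-Thin Training* (FTT). The method rests on a trade-off between sample size and resolution. Leading directions of the feature space need many examples but few landmarks, while trailing directions need many landmarks but few examples. FTT therefore shrinks the sample as it enlarges the landmark set, and keeps the product of the two sizes fixed. Turning this into a time bound requires three more things. Landmarks must be orthogonalized, examples must be scored, and a nonsmooth problem must be solved, each in time proportional to the size of the current kernel block.

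The resulting running time is $\tilde O(N^{\max\{1,2p\}})$. For an arbitrary spectrum and accuracy $\epsilon$, it is $\tilde O(\kappa^2/\epsilon^2)$, where $\kappa\in[1,1/\epsilon]$ is a single spectral parameter. Rescaling the lower bound of [6] shows that both bounds are optimal up to logarithms.

## 2 Related Work

Kernelized stochastic gradient descent [22] reaches accuracy $\epsilon$ in time $\tilde O(\epsilon^{-4})$. Cesa-Bianchi, Mansour and Shamir [6] proved that this many kernel entries are needed in the worst case. For the squared loss, preconditioned Nyström solvers reach the rate $N^{-1/2}$ in time $\tilde O(N\sqrt N)$ [21], and similar results hold for generalized self-concordant losses [16]. Both analyses depend on curvature.

The closest work is that of Della Vecchia, De Vito, Mourtada and Rosasco [8], whose bound for Lipschitz losses was quoted above. Optimized random features [3] give the same dimension $N^p$. These methods evaluate every feature on every example, so a better solver cannot bring them below $N^{1+p}$. Our exponent is smaller for every $p\in(0,1)$. For ridge regression, Fernández, Woodruff and Yasuda [13] obtained tight query bounds and noted that the running time exceeded them by a factor of the effective dimension.

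Several of our tools are known.

- **Landmark selection.** Sampling by residual norm goes back to [12]. Recursive and multiscale leverage sampling appear in [17, 20], and sketched scores in [23]. The kernel algorithms [17, 20] spend time quadratic in the number of landmarks on each example they score.
- **Stages.** Batch-expansion training [9] runs a constant number of iterations on geometrically growing samples, and compares consecutive nested samples through a localized bound. We use this kind of schedule for our filters and this kind of comparison for our objectives.
- **Linear algebra.** Recursive polynomial preconditioning is used for Laplacian systems [24], and multilevel preconditioning for dense systems [10, 11].
- **Sampling and optimization.** Our linear correction is a control variate in the spirit of [14, 15]. Our entropy estimate follows the method of [5]. Our inner solver is accelerated coordinate descent [2, 18].

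## 3 Filter-and-Thin Training

We are given $N$ examples, with features $\phi_i$ in a Hilbert space and convex losses $\ell_i:\mathbb R\to\mathbb R$. Features are accessible only through kernel evaluations $\langle\phi_i,\phi_{i'}\rangle$. We work in their span, which has dimension at most $N$. The task is to minimize

$$F(w)=\frac1N\sum_{i=1}^N\ell_i(\langle w,\phi_i\rangle)$$

over the unit ball $\mathbb B$, to within $\epsilon$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\Sigma=\frac1N\sum_i\phi_i\phi_i^\top$. We describe the spectrum by a number $\kappa\in[1,1/\epsilon]$ such that

$$\sum_k\min\{\sigma_k,\gamma^2\}\le\kappa\gamma\qquad\text{for all }\gamma\in[\epsilon,1].\tag{1}$$

Up to a factor of two, the left side is $\gamma^2$ times the effective dimension at level $\gamma^2$. When $\|\phi_i\|\le1$, the value $\kappa=1/\epsilon$ is always valid.

Set $D=64$ and $\gamma_j=D^{-j}$, and assume for now that $\epsilon=\gamma_T$. Let $\Lambda=C_0\log(2N/(\epsilon\delta))$, where $\delta$ is the failure probability and $C_0$ is a large absolute constant. The notation $\tilde O$ hides powers of $\Lambda$.

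### 3.1 Nested weighted samples

All sampling is governed by *rates* $q_0\equiv1,q_1,\dots,q_T$. These are functions on the examples with $q_{t-1}/D\le q_t\le q_{t-1}$.

A *nested sample of size $r$* starts with a set $S_0$ of $r$ independent uniform draws from the data. Repeated draws count as distinct elements. Each $e\in S_t$ survives into $S_{t+1}$ independently, with probability $q_{t+1}(e)/q_t(e)$. The weights are

$$\omega_{e,t}=\frac{\mathbf 1[e\in S_t]}{r\,q_t(e)},$$

so weighted sums are unbiased at every level. The rate $q_{t+1}$ is only ever evaluated on $S_t$.

### 3.2 Polynomial filters on growing batches

In place of the projection away from the landmarks, we use operators $I=R_0\succeq R_1\succeq\cdots\succeq0$, which we call *filters*. Each filter lowers our bound on the residual covariance by a factor of $D^2$. Let $\pi$ be the Fejér polynomial of degree $3D-1$, defined by

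$$\pi(\sin^2\vartheta)=\left(\frac{\sin(3D\vartheta)}{3D\sin\vartheta}\right)^2.$$

It satisfies

$$\pi(0)=1,\qquad 0\le\pi(x)\le1,\qquad x\,\pi(x)\le(3D)^{-2}\quad\text{on }[0,1].\tag{2}$$

Write $\pi(x)=1-x\chi(x)$.

At stage $j$, draw a fresh nested sample of size $n_j=\lceil\Lambda\kappa/\gamma_j^2\rceil$. Its survivors at level $j-1$ are the new landmarks. Let $Z_j$ have one column $\phi_e\sqrt{\omega_{e,j-1}/(2\gamma_{j-1}^2)}$ for each of them, and define

$$M_j=Z_j^\top R_{j-1}Z_j,\qquad R_j=R_{j-1}-R_{j-1}Z_j\,\chi(M_j)\,Z_j^\top R_{j-1}.\tag{3}$$

These operators are applied recursively and are never formed. We write $P_j=I-R_j$, and $V_j$ for the span of the landmarks of stages $1,\dots,j$.

An example should survive for as long as its *residual* $\rho_t(i)=\langle\phi_i,R_t\phi_i\rangle$ is large. The ideal rates are

$$h_0\equiv1,\qquad h_t=\max\{h_{t-1}/D,\ \rho_t/\kappa\}.$$

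Exact residuals are too expensive. A single small sketch is too inaccurate, because $\rho_t$ is a small difference of large numbers. We therefore split it across stages. With $v_{j,i}=Z_j^\top R_{j-1}\phi_i$, equation (3) gives

$$\rho_t(i)=\|\phi_i\|^2-\sum_{j=1}^t\langle v_{j,i},\chi(M_j)v_{j,i}\rangle .$$

We sketch each term to its own precision:

$$\hat\rho_t(i)=\|\phi_i\|^2-\sum_{j=1}^t\big\langle\Omega_{j,t}^\top v_{j,i},\ \Omega_{j,t}^\top\chi(M_j)v_{j,i}\big\rangle.\tag{4}$$

Here $\Omega_{j,t}$ has $d_{j,t}=\lceil\Lambda(2t\bar\chi\gamma_{j-1}/\gamma_t)^2\rceil$ columns and independent entries $\pm d_{j,t}^{-1/2}$, where $\bar\chi=\max\{1,\max_{[0,1]}|\chi|\}$ is a constant. If $d_{j,t}$ exceeds the length of $v_{j,i}$, we use the identity matrix instead. Finally,

$$q_t(i)=2\hat\rho_t(i)/\kappa,\quad\text{clipped to }[\,q_{t-1}(i)/D,\ q_{t-1}(i)\,].\tag{5}$$

### 3.3 Thinning the objective

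Now draw a fresh nested sample $S_0\supseteq\dots\supseteq S_T$ of size $n=\lceil\Lambda^9\kappa/\epsilon^2\rceil$, which we call the *training sample*. The objective at stage $t$ is

$$F_t(w)=\sum_{e\in S_t}\omega_{e,t}\,\ell_e(\langle w,\phi_e\rangle)+\langle b_t,w\rangle,\qquad b_0=0.$$

We solve it only coarsely. Writing $\ell_e^*$ for the convex conjugate, we find $w_t\in\mathbb B$ and $a\in[-1,1]^{S_t}$ whose duality gap satisfies

$$F_t(w_t)+\sum_e\omega_{e,t}\,\ell_e^*(a_e)+\Big\|b_t+\sum_e\omega_{e,t}\,a_e\phi_e\Big\|\le28\gamma_t.\tag{6}$$

We then thin $S_t$ to $S_{t+1}$, and correct for the part of the change that the landmarks can represent:

$$b_{t+1}=b_t+P_t\sum_{e\in S_t}(\omega_{e,t}-\omega_{e,t+1})\,a_e\phi_e.\tag{7}$$

The correction is linear, so every $F_t$ is convex. The remaining noise comes from the residual features and from the deviation of each loss from a line of slope $a_e$. The filter controls the first, and (6) controls the second near the optimum.

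> **Algorithm 1: Filter-and-Thin Training**
>
> 1. Set $R_0=I$ and $q_0\equiv1$.
> 2. For $j=1,\dots,T$: draw landmarks from a batch of size $n_j$, define $R_j$ by (3), and define $q_j$ by (5).
> 3. Draw $S_0$ of size $n$, and set $b_0=0$.
> 4. For $t=0,\dots,T$: find $(w_t,a)$ satisfying (6). If $t<T$, thin $S_t$ to $S_{t+1}$ and apply (7).
> 5. Return $w_T$.

### 3.4 Discussion

At stage $t$ there are $\tilde O(\kappa\gamma_t/\epsilon^2)$ surviving examples and $\tilde O(\kappa/\gamma_t)$ landmarks. Every kernel block thus has $\tilde O(\kappa^2/\epsilon^2)$ entries. At the last stage the two counts meet.

**Matrix multiplication.** We use the fact that $d\times d$ matrices can be multiplied in $O(d^{5/2})$ operations [7], and only to evaluate (4). With schoolbook multiplication the total time is $\tilde O((\kappa/\epsilon)^{7/3})$; see Appendix A.2.

**Scope.** Our results are theoretical and count exact arithmetic operations. We have not optimized constants or logarithms.

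## 4 Complexity Analysis

**Assumptions.** Each $\ell_i$ is convex and 1-Lipschitz, and $\|\phi_i\|\le1$. Other Lipschitz constants, feature norms and radii follow by rescaling. Arithmetic operations (including square roots), random draws, kernel evaluations and loss evaluations have unit cost.

**Theorem 4.1.** *Let $\epsilon,\delta\in(0,1/2)$, and let $\kappa$ satisfy (1). With probability at least $1-\delta$, Filter-and-Thin Training runs in time*

$$\tilde O\!\left(\kappa^2/\epsilon^2\right)$$

*and returns $\hat w\in\mathbb B$ with $F(\hat w)\le\min_{\mathbb B}F+\epsilon$. The output is a kernel expansion with $\tilde O(\kappa/\epsilon)$ terms.*

**Proof.** It suffices to obtain error $32\epsilon$ when $\epsilon=\gamma_T$. Indeed, if $\epsilon$ is divided by a constant and $\kappa$ is multiplied by the same constant, then (1) still holds.

Replace each loss by its piecewise linear interpolant on a grid of step $\epsilon$ in $[-1,1]$, extended linearly. The new loss is convex and 1-Lipschitz, and it is within $\epsilon$ of the old one on $[-1,1]$. Binary search computes its proximal map exactly in $O(\Lambda)$ operations. By Moreau's decomposition, this also gives the proximal map of the conjugate, and the value of the conjugate at the resulting point.

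Below, $c$ and $C$ denote absolute constants that do not depend on $C_0$. "With high probability" means with failure probability at most $N\Lambda^{O(1)}e^{-c\Lambda}$. We use $\Lambda^{O(1)}$ such events, so for large $C_0$ they all hold with probability $1-\delta$. Put

$$m_t=\lceil24D\Lambda^2\kappa\rceil/\gamma_t,\qquad g_t=F_t-\min_{\mathbb B}F_t,$$

and let $\Phi_t$ have the columns $\sqrt{\omega_{e,t}}\,\phi_e$ for $e\in S_t$. The following four lemmas are proved in Appendix A.

**Lemma 1.** *With high probability, the following hold for all $t\le T$.*

*(a) $0\preceq R_t\preceq\dots\preceq R_0=I$ and $\|R_t^{1/2}\Sigma R_t^{1/2}\|\le\gamma_t^2$. The range of $P_t$ lies in $V_t$, and the first $t$ stages have at most $m_t$ landmarks in total.*

*(b) $h_t\le q_t\le3h_t$ on every example.*

*(c) Each nested sample drawn by the algorithm has $|S_t|\le6(t+1)r\gamma_t$ at every level it reaches, where $r$ is its size.*

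*(d) The training sample has $\sum_e\omega_{e,t}\le2$, and $\|\Phi_t^\top R_j\Phi_t\|\le2\gamma_j^2$ for all $j\le t$.*

The other three lemmas assume these conclusions up to level $t$.

**Lemma 2.** *Given $s$ examples, each of the following takes time $\tilde O((s+m_t)m_t)$:*

- *applying $P_t$ to a linear combination of their features, and taking the inner products of the result with those features;*
- *evaluating $q_t$ on all of them.*

**Lemma 3.** *With high probability, a pair satisfying (6) is found in time $\tilde O((|S_t|+m_t)m_t)$. The vector $w_t$ is an expansion over $S_t$ and the landmarks.*

**Lemma 4.** *Condition on the run up to the moment when a pair satisfying (6) has been found at stage $t<T$. With high probability over the next thinning, every $w\in\mathbb B$ with $g_{t+1}(w)+\epsilon/\Lambda<30\gamma_t$ satisfies*

$$g_t(w)\le g_{t+1}(w)+\epsilon/\Lambda .$$

We first bound the error. By (6) and weak duality, $g_T(w_T)\le28\epsilon$. Since $T\le\Lambda$, backward induction with Lemma 4 gives

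$$g_t(w_T)\le28\epsilon+(T-t)\epsilon/\Lambda\le29\epsilon\qquad\text{for all }t.$$

The function $F_0$ is an average over $n$ independent draws. By the Rademacher bound for Lipschitz losses of bounded linear predictors [4], with high probability

$$\sup_{w\in\mathbb B}\big|F_0(w)-F_0(0)-F(w)+F(0)\big|\le C\sqrt{\Lambda/n}\le\epsilon/2 .$$

Hence $w_T$ has error at most $30\epsilon$ for the interpolated losses, and at most $32\epsilon$ for the original ones.

We now bound the time. The algorithm draws $T+1$ nested samples, each of size at most $n$. By Lemmas 1–3, all the work on one level of one sample, including the update (7), costs

$$\tilde O\big((n\gamma_t+m_t)\,m_t\big)=\tilde O\big(n\kappa+\kappa^2/\gamma_t^2\big)=\tilde O(\kappa^2/\epsilon^2).$$

There are $O(\Lambda^2)$ such levels. The output has at most $|S_T|+m_T=\tilde O(\kappa/\epsilon)$ terms. ∎

The parameter $\kappa$ need not be known. The proofs use (1) only to bound the sizes of the samples and landmark sets, and the algorithm can observe these sizes. One can try $\kappa=1,2,4,\dots$, and abandon a run as soon as a size bound of Lemma 1 fails.

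We next turn to the statistical setting.

**Corollary 4.2.** *Suppose the examples are i.i.d. and the population covariance has eigenvalues $\bar\sigma_j=O(j^{-1/p})$, with $p\in(0,1)$. With probability $1-\delta$, FTT runs in time $\tilde O(N^{\max\{1,2p\}})$, and its population excess risk over $\mathbb B$ is $O(\sqrt{\log(1/\delta)/N})$.*

**Proof.** Take $\epsilon=N^{-1/2}$. For $\mu\in[1/N,1]$, let $\Pi$ project onto the $k$ population eigenvectors with eigenvalue above $\mu$. Then

$$\sum_j\min\{\sigma_j,\mu\}\le k\mu+\operatorname{tr}\big((I-\Pi)\Sigma\big).$$

The trace is an average of independent variables in $[0,1]$, with mean $\sum_{j>k}\bar\sigma_j$. By Bernstein's inequality, the right side is at most

$$2\sum_j\min\{\bar\sigma_j,\mu\}+\tilde O(1/N)=\tilde O(\mu^{1-p}).$$

A union bound over dyadic $\mu$ gives (1) with $\kappa=\tilde O(\max\{1,N^{p-1/2}\})$. Now apply Theorem 4.1 and the Rademacher bound [4]. ∎

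**Optimality.** Excess risk $\epsilon$ requires $\Omega(\epsilon^{-2})$ examples even for the hinge loss in one dimension, where the learner must find the sign of a label bias of order $\epsilon$. So the rate in Corollary 4.2 is optimal, and for $p\le1/2$ the time is optimal up to logarithms.

For the remaining cases we rescale Theorem 1 of [6], which states the following. Let $N\ge2^7d$, and consider an algorithm that reads fewer than $3d^2/50$ kernel entries and returns a kernel expansion. Then there are labels in $[-1,1]$ and a 0/1 kernel matrix of rank at most $2d$ on which its average absolute loss exceeds the minimum over $\|w\|^2\le2$ by at least $1/(70\sqrt d)$. The proof there averages over a random matrix, so for randomized algorithms it bounds the expected error.

Multiply the kernel by $\tau=10^4d\epsilon^2\le1$ and the labels by $\sqrt{\tau/2}$. The error relative to the unit ball now exceeds $\epsilon$. For all $\mu>0$ and $p\in[0,1]$, the spectrum satisfies

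$$\sum_j\min\{\sigma_j,\mu\}\le\min\{\tau,2d\mu\}\le10^4\,d\,\epsilon^{2p}\mu^{1-p}.$$

Two choices of $d$ finish the argument, for small $\epsilon$ and any $N\ge\epsilon^{-2}$.

- With $d=\lfloor10^{-4}\kappa/\epsilon\rfloor$, the case $p=1/2$ of this bound gives (1). So time $\Omega(\kappa^2/\epsilon^2)$ is necessary for every $\kappa\in[1,1/\epsilon]$.
- With $d=\lfloor10^{-4}\epsilon^{-2p}\rfloor$, taking $\mu=\sigma_j$ gives $\sigma_j\le j^{-1/p}$. So time $\Omega(\epsilon^{-4p})$ is necessary, which is $\Omega(N^{2p})$ at $\epsilon=N^{-1/2}$.

Both bounds extend to population risk, by taking the population to be uniform on the hard dataset.

## 5 Conclusions

Up to logarithmic factors, training a black-box kernel machine with a convex Lipschitz loss to accuracy $\epsilon$ takes time $\kappa^2/\epsilon^2$, in the worst case over data satisfying (1). Linear algebra and nonsmooth optimization therefore add only logarithmic factors to the cost of reading the necessary kernel entries. It remains open whether the same bound holds without fast matrix multiplication.

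## A Proof Details for Theorem 4.1

### A.1 Proof of Lemma 1

We use two standard facts.

*Matrix concentration.* Let $\hat A$ be the average of $r$ i.i.d. positive semidefinite matrices $X_e$ of dimension at most $N$, with mean $A$ and $\|X_e\|\le\beta$. If $r\ge\Lambda\beta/(2\nu)$, then with high probability

$$\tfrac12(A+\nu I)\preceq\hat A+\nu I\preceq\tfrac32(A+\nu I).\tag{8}$$

Indeed, the centered matrices $(A+\nu I)^{-1/2}(X_e-A)(A+\nu I)^{-1/2}$ have norm and variance at most $\beta/\nu$. By the matrix Bernstein inequality [25], their average has norm above $1/2$ with probability at most $2Ne^{-cr\nu/\beta}$.

*Sketching* [1]. Let $\Omega$ be a normalized random sign matrix with at least $\Lambda/\eta^2$ columns, where $\eta\le1/2$. For fixed vectors $v,v'$, with probability at least $1-4e^{-c\Lambda}$,

$$|\langle\Omega^\top v,\Omega^\top v'\rangle-\langle v,v'\rangle|\le\eta\|v\|\|v'\|.$$

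We prove (a) and (b) by induction. Both are immediate for $t=0$. Suppose they hold up to level $t$. The definition of $h_t$ gives $h_t\ge h_j\gamma_t/\gamma_j$ and $h_j\ge\rho_j/\kappa$. Therefore

$$q_t\ge h_t\ge\gamma_t,\qquad \rho_j\le\kappa h_t\gamma_j/\gamma_t\le\kappa q_t\gamma_j/\gamma_t\quad(j\le t).\tag{9}$$

**Sample sizes.** The mean of $\rho_j$ over the data is the trace of $\Sigma^{1/2}R_j\Sigma^{1/2}$. This operator is bounded above by both $\Sigma$ and $\gamma_j^2I$, so its $k$-th eigenvalue is at most $\min\{\sigma_k,\gamma_j^2\}$. By (1), the mean of $\rho_j$ is at most $\kappa\gamma_j$. Since

$$h_t\le\gamma_t+\sum_{j=1}^t\frac{\gamma_t\rho_j}{\kappa\gamma_j},$$

the mean of $q_t$ is at most $3(t+1)\gamma_t$. Every nested sample that reaches level $t$ has $r\gamma_t\ge\Lambda$, so a Chernoff bound gives (c).

In particular, each stage $j\le t+1$ has at most $6jn_j\gamma_{j-1}\le12D\Lambda^2\kappa/\gamma_j$ landmarks. These bounds sum to at most $m_{t+1}$.

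**The next filter.** Let $A=R_t^{1/2}\Sigma R_t^{1/2}$ and $X=R_t^{1/2}Z_{t+1}$. The matrix $\hat A=2\gamma_t^2XX^\top$ is an average of $n_{t+1}$ independent matrices

$$\frac{\mathbf 1[e\in S_t]}{q_t(e)}\,R_t^{1/2}\phi_e\phi_e^\top R_t^{1/2}.$$

They have mean $A$ and, by (9), norm at most $\kappa$. Applying (8) with $\nu=\gamma_{t+1}^2/2$ gives

$$XX^\top\preceq I,\qquad A\preceq4\gamma_t^2XX^\top+\nu I.$$

Since $X\chi(X^\top X)X^\top=I-\pi(XX^\top)$, definition (3) reads

$$R_{t+1}=R_t^{1/2}\,\pi(XX^\top)\,R_t^{1/2}.$$

By (2), we get $0\preceq R_{t+1}\preceq R_t$ and

$$\|R_{t+1}^{1/2}\Sigma R_{t+1}^{1/2}\|=\|\pi(XX^\top)^{1/2}A\,\pi(XX^\top)^{1/2}\|\le\frac{4\gamma_t^2}{9D^2}+\frac{\gamma_{t+1}^2}2\le\gamma_{t+1}^2.$$

The columns of $R_tZ_{t+1}=Z_{t+1}-P_tZ_{t+1}$ lie in $V_{t+1}$. By (3), so does the range of $P_{t+1}$. This proves (a) at level $t+1$.

**The next rate.** Write $u=t+1$. For $j\le u$ we have shown $\|R_{j-1}^{1/2}Z_j\|\le1$. Hence $\|v_{j,i}\|^2\le\rho_{j-1}(i)$ and $\|\chi(M_j)\|\le\bar\chi$.

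Apply the sketching bound with $\eta=\gamma_u/(2u\bar\chi\gamma_{j-1})$, and take a union bound over $i$ and $j$. The $j$-th term of (4) then has error at most

$$\frac{\gamma_u\,\rho_{j-1}(i)}{2u\,\gamma_{j-1}}\le\frac{\kappa h_u(i)}{2u}.$$

Thus $|\hat\rho_u-\rho_u|\le\kappa h_u/2$. Both $q_t/D$ and $2\hat\rho_u/\kappa$ are then at most $3h_u$, so $q_u\le3h_u$.

For the lower bound, note that $h_u$ equals either $h_t/D$ or $\rho_u/\kappa$. In the first case $q_t/D\ge h_u$, and in the second $2\hat\rho_u/\kappa\ge h_u$. Clipping from above is harmless, because $\rho_u\le\rho_t\le\kappa h_t$ implies $h_u\le h_t\le q_t$. This proves (b) and completes the induction.

**The training sample.** Its weights are independent, are at most $1/(n\gamma_t)\le1/\Lambda$, and have expected sum 1. So their sum is at most 2 with high probability.

For $j\le t$, apply (8) to $R_j^{1/2}\Phi_t\Phi_t^\top R_j^{1/2}$ with $\nu=\gamma_j^2$. By (9) we may take $\beta=\kappa\gamma_j/\gamma_t$, and $n\ge\Lambda\beta/\nu$. The resulting norm bound is $2\gamma_j^2$, which proves (d). ∎

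### A.2 Proof of Lemma 2

**Applying a filter.** Let $Y_j=[Z_1,\dots,Z_j]$. We store the landmark Gram matrix $Y_t^\top Y_t$, and the kernel block between the $s$ examples and the landmarks. This costs $O((s+m_t)m_t)$.

By (3), we have $R_{j-1}Z_j=Y_jE_j$ and $P_j=Y_j\Theta_jY_j^\top$, where

$$E_j=\begin{pmatrix}-\Theta_{j-1}Y_{j-1}^\top Z_j\\ I\end{pmatrix},\qquad M_j=Z_j^\top Y_jE_j,\qquad \Theta_j=\begin{pmatrix}\Theta_{j-1}&0\\0&0\end{pmatrix}+E_j\chi(M_j)E_j^\top .$$

The polynomial $\chi$ has degree $3D-2$. One multiplication by $\Theta_j$ therefore needs at most $3D+1\le4D$ multiplications by $\Theta_{j-1}$, and $O(1)$ multiplications by Gram blocks of order at most $m_j$. The same bounds hold for $E_j$ and for $E_j\chi(M_j)$.

Cutting matrices into square blocks shows that a product with dimensions $d_1,d_2,d_3$ costs $O(d_1d_2d_3/\sqrt{\min_kd_k})$. Suppose we apply one of the level-$j$ operators to $d\le m_j$ vectors at once. A Gram product at level $i\le j$ costs

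$$O\big(m_i^2d/\sqrt{\min\{m_i,d\}}\big)=O\big(m_i^{3/2}\sqrt{m_jd}\big).$$

Since $m_i=m_jD^{i-j}$ and $4D/D^{3/2}=1/2$, the total cost is

$$\sum_{i\le j}(4D)^{j-i}\,O\big(m_i^{3/2}\sqrt{m_jd}\big)=O\big(m_j^2\sqrt d\big).\tag{10}$$

The case $d=1$, together with two products with the stored kernel block, proves the first claim.

**Evaluating a rate.** Let $d\le\min\{m_j,d_{j,t}\}$ be the number of columns of $\Omega_{j,t}$. The choice of $d_{j,t}$ gives

$$m_j\sqrt d=\tilde O(m_j\gamma_j/\gamma_t)=\tilde O(m_t).$$

By (10), we can form $E_j\Omega_{j,t}$ and $E_j\chi(M_j)\Omega_{j,t}$ in time $\tilde O(m_jm_t)$.

Now $v_{j,i}=E_j^\top Y_j^\top\phi_i$. So the sketched vectors in (4), for all $s$ examples, come from multiplying the stored kernel block by these two matrices. After padding the block to $s+m_t$ rows and $m_j$ columns, this costs

$$O\big((s+m_t)\,m_j\sqrt d\big)=\tilde O\big((s+m_t)\,m_t\big).$$

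Summing over $j$, and over the earlier rates needed in (5), adds only logarithmic factors. ∎

With schoolbook multiplication, $m_j\sqrt d$ is replaced by $m_jd=\tilde O(m_j\min\{m_j,m_t^2/m_j^2\})=\tilde O(m_t^{4/3})$. This gives the bound stated in Section 3.4.

### A.3 Proof of Lemma 3

We drop the stage index from $\gamma_t$, $\Phi_t$, $b_t$ and $\omega_{e,t}$, and put $s=|S_t|$. In the variables $x_e=\sqrt{\omega_e}\,a_e$, define

$$\psi(x)=\sum_e\omega_e\,\ell_e^*(x_e/\sqrt{\omega_e}),\qquad z(x)=b+\Phi x .$$

Then $F_t(w)=\max_x\{\langle w,z(x)\rangle-\psi(x)\}$. On the domain of $\psi$ we have $|a_e|\le1$, and hence $\|x\|^2\le2$. Also $\|\Phi\|^2\le2$, and (7) gives $\|b\|\le4T$.

Let $K_j=\Phi^\top P_j\Phi$ and $H=2\gamma^2I-\Phi^\top R_t\Phi$. By Lemma 1(d), $0\preceq H\preceq2\gamma^2I$. Define

$$\begin{aligned}Q(x)&=\|z(x)\|^2+x^\top Hx+\gamma^2\\&=x^\top(K_t+2\gamma^2I)x+2\langle\Phi^\top b,x\rangle+\|b\|^2+\gamma^2 .\end{aligned}$$

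Because $b$ is a combination of landmarks, the second form can be evaluated using Lemma 2. On the domain of $\psi$, the first form gives

$$\max\{\gamma,\|z(x)\|\}\le\sqrt{Q(x)}\le\|z(x)\|+3\gamma.$$

**Step 1: a $\gamma^3$-minimizer of $\psi+\sqrt Q$ suffices.** Let $x$ be such a point, and set $w=-z(x)/\sqrt{Q(x)}\in\mathbb B$.

The Hessian of $\sqrt Q$ is at most $(K_t+2\gamma^2I)/\gamma\preceq(4/\gamma)I$. For any $x'$ in the domain of $\psi$, compare $x$ with $x+\gamma^2(x'-x)$. Using convexity of $\psi$ and $\|x'-x\|^2\le8$, we get

$$\psi(x')-\psi(x)+\langle\nabla\sqrt Q(x),x'-x\rangle\ge-17\gamma .$$

Here $\nabla\sqrt Q(x)=-\Phi^\top w+Hx/\sqrt{Q(x)}$, and the second term contributes at most $8\gamma$ to the inner product. Maximizing over $x'$ gives

$$F_t(w)\le\langle w,z(x)\rangle-\psi(x)+25\gamma .$$

Finally, $\langle w,z\rangle\le-\|z\|^2/(\|z\|+3\gamma)\le-\|z\|+3\gamma$. This proves (6).

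**Step 2: removing the square root.** Let

$$J(x,\lambda)=\psi(x)+\frac{Q(x)}{2\lambda}+\frac\lambda2,\qquad\lambda\in[\gamma,4T+5].$$

Then $\min_\lambda J=\psi+\sqrt Q$. Since $Q$ is the squared norm of an affine map, $J$ is jointly convex. So $\lambda\mapsto\min_xJ(x,\lambda)$ is convex, and its Lipschitz constant is at most $(4T+5)^2/\gamma^2$.

Suppose that for each fixed $\lambda$ we can minimize $J$ to within $e^{-\Lambda}$. Run a trisection search over $\lambda$ using these approximate values. By convexity, each discarded third raises the best remaining value by at most $e^{-\Lambda}$. After $O(\Lambda)$ steps, we have minimized $J$ to within $O(\Lambda e^{-\Lambda})\le\gamma^3$.

**Step 3: a dual with one block per filter.** Fix $\lambda$. Up to an additive constant, $\lambda J=\Psi(x)+\frac12x^\top K_tx$, where

$$\Psi(x)=\lambda\psi(x)+\gamma^2\|x\|^2+\langle\Phi^\top b,x\rangle$$

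is separable and $2\gamma^2$-strongly convex. If $t=0$, then $K_t=0$ and we minimize coordinatewise.

Otherwise, let $B_j=(K_j-K_{j-1})^{1/2}$ for $1\le j\le t$. By Lemma 1, these roots exist and $\|B_j\|^2\le2\gamma_{j-1}^2$. The Fenchel dual is to minimize

$$f(u)=\Psi^*\Big(-\sum_jB_ju_j\Big)+\frac12\sum_j\|u_j\|^2 .$$

Put $x(u)=\nabla\Psi^*(-\sum_jB_ju_j)$, so that $\nabla_jf(u)=u_j-B_jx(u)$. The function $f$ is 1-strongly convex and $(2/\gamma^2)$-smooth. In block $j$ it is $L_j$-smooth, with $L_j=2\gamma_{j-1}^2/\gamma^2$. The duality gap at $(x(u),u)$ is

$$\Psi(x(u))+\tfrac12x(u)^\top K_tx(u)+f(u)=\tfrac12\|\nabla f(u)\|^2\le\frac2{\gamma^2}\big(f(u)-f^*\big).\tag{11}$$

**Step 4: accelerated block descent.** We use the method of [2, 18], and include its short analysis. Let $\theta=1/\sum_j\sqrt{L_j}$ and $\alpha_j=\theta\sqrt{L_j}$. Start from $u=v=0$. In each iteration, draw $j$ with probability $\alpha_j$ and set

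$$y=\frac{u+\theta v}{1+\theta},\qquad u^+=y-\frac{\nabla_jf(y)}{L_j},\qquad v^+=(1-\theta)v+\theta y-\frac\theta{\alpha_j}\nabla_jf(y).$$

Let $u^*$ minimize $f$. Put $\mathcal E=f(u)-f^*+\frac12\|v-u^*\|^2$ and $\bar v=(1-\theta)v+\theta y$. Since $\theta^2/\alpha_j=\alpha_j/L_j$, the expected decrease of $f$ cancels the second moment of the step in $v$. This leaves

$$\mathbb E\,\mathcal E^+\le f(y)-f^*+\tfrac12\|\bar v-u^*\|^2-\theta\langle\nabla f(y),\bar v-u^*\rangle .$$

We have $\theta(\bar v-u^*)=\theta(y-u^*)+(1-\theta)(y-u)$. By strong convexity, the subtracted term is therefore at least

$$\theta\big(f(y)-f^*+\tfrac12\|y-u^*\|^2\big)+(1-\theta)\big(f(y)-f(u)\big).$$

Also $\|\bar v-u^*\|^2\le(1-\theta)\|v-u^*\|^2+\theta\|y-u^*\|^2$. Combining these gives $\mathbb E\,\mathcal E^+\le(1-\theta)\mathcal E$.

Initially $\mathcal E\le\|\nabla f(0)\|^2=x(0)^\top K_tx(0)\le4$. By (11) and Markov's inequality, $O(\Lambda/\theta)$ iterations give the accuracy required in Step 2, with high probability.

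**Step 5: cost.** The roots $B_j$ are never computed. We store each iterate only through its images $B_ju_j$. These determine $x(u)$ through $s$ scalar proximal steps, and they are updated using

$$B_j\nabla_jf(y)=B_jy_j-(K_j-K_{j-1})\,x(y).$$

By Lemma 2, an iteration that draws $j$ costs $\tilde O((s+m_j)m_j)$. By a Chernoff bound, block $j$ is drawn $O(\Lambda\sqrt{L_j})=O(\Lambda\gamma_j/\gamma_t)$ times. Since $m_j\gamma_j/\gamma_t=m_t$, each block costs $\tilde O((s+m_t)m_t)$ in total. There are at most $\Lambda$ blocks and $O(\Lambda)$ values of $\lambda$. ∎

### A.4 Proof of Lemma 4

For $e\in S_t$, write $\omega_e=\omega_{e,t}$ and $\xi_e=\omega_{e,t+1}/\omega_{e,t}-1$. Under the conditioning, the $\xi_e$ are independent, centered, and bounded by $D$. Define the Fenchel–Young gaps

$$\Delta_e(w)=\omega_e\big[\ell_e(\langle w,\phi_e\rangle)+\ell_e^*(a_e)-a_e\langle w,\phi_e\rangle\big]\ge0 .$$

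By (7), up to a term that does not depend on $w$,

$$F_{t+1}(w)-F_t(w)=\sum_e\xi_e\Delta_e(w)+\Big\langle w,\sum_e\xi_e\omega_ea_eR_t\phi_e\Big\rangle.\tag{12}$$

Let $w^*$ minimize $F_t$ over $\mathbb B$, and let $\mathcal W=\{w\in\mathbb B:g_t(w)\le30\gamma_t\}$. We show that (12) is nearly constant on $\mathcal W$.

**The linear term.** Since $0\preceq R_t\preceq I$, we have $\|R_t\phi_e\|^2\le\rho_t(e)$. By (9), $\omega_e\rho_t(e)\le\kappa/n$. Hence

$$\sum_e\|\omega_ea_eR_t\phi_e\|^2\le2\kappa/n.$$

By a second-moment bound and McDiarmid's inequality, the vector in (12) has norm at most $C\sqrt{\Lambda\kappa/n}$ with high probability.

**Covering numbers.** Put $\beta_e=n\gamma_t\omega_e=\gamma_t/q_t(e)$, and define the seminorm

$$\|w\|_*=\max_{e\in S_t}\beta_e|\langle w,\phi_e\rangle|.$$

By (9), $\beta_e\le1$, so $\|w\|_*\le\|w\|$. For $j\le t$ we have $\phi_e-R_j\phi_e\in V_j$, so (9) also gives

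$$\beta_e^2\operatorname{dist}(\phi_e,V_j)^2\le\beta_e\,\rho_j(e)\le\kappa\gamma_j.\tag{13}$$

We use the following form of the dual Sudakov inequality [19]. If $v_1,\dots,v_s$ have norm at most $\beta$, then the Euclidean unit ball is covered by $\exp(C\beta^2\log(2s)/r^2)$ balls of radius $r$ in the seminorm $\max_e|\langle\cdot,v_e\rangle|$.

Let $j_*=O(\Lambda)$ be the first index with $\gamma_{j_*}\le n^{-1/2}$. For $1\le j\le j_*$, split the space into $V=V_{\min\{j,t\}}$ and its orthogonal complement. The unit ball of $V$ has a $\gamma_j$-net of size $(3/\gamma_j)^{\dim V}$. The unit ball of the complement is covered at radius $\gamma_j$ using (13) and dual Sudakov. Combining the two covers, $\mathcal W$ has a $4\gamma_j$-net $\mathcal N_j\subseteq\mathcal W$ in $\|\cdot\|_*$ with

$$\log|\mathcal N_j|\le\mathcal H_j:=\begin{cases}C\Lambda^3\kappa/\gamma_j,&j\le t,\\ C\Lambda^3\kappa\gamma_t/\gamma_j^2,&j>t.\end{cases}$$

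For $j=0$, take $\mathcal N_0=\{w^*\}$.

**Increments.** The dual solution is used in this step. For $w\in\mathcal W$, inequality (6) gives

$$\sum_e\Delta_e(w)\le F_t(w)+\sum_e\omega_e\ell_e^*(a_e)+\Big\|b_t+\sum_e\omega_ea_e\phi_e\Big\|\le58\gamma_t .$$

The gaps are nonnegative, so $\|\Delta(w)-\Delta(w')\|_1\le116\gamma_t$ for all $w,w'\in\mathcal W$.

If in addition $\|w-w'\|_*\le C\gamma_j$, the Lipschitz property gives $\|\Delta(w)-\Delta(w')\|_\infty\le C\gamma_j/(n\gamma_t)$. We now use the two bounds $\|\cdot\|_2^2\le\|\cdot\|_1\|\cdot\|_\infty$ and $\|\cdot\|_2^2\le|S_t|\,\|\cdot\|_\infty^2$, with $|S_t|\le6\Lambda n\gamma_t$. They give

$$\|\Delta(w)-\Delta(w')\|_2^2\le\frac Cn\min\Big\{\gamma_j,\ \frac{\Lambda\gamma_j^2}{\gamma_t}\Big\}.$$

For every $j$, the product of this bound with $\mathcal H_j$ is at most $C\Lambda^4\kappa/n$.

**Chaining.** Approximate $w\in\mathcal W$ by its nearest points in $\mathcal N_0,\dots,\mathcal N_{j_*}$. At scale $j$ there are at most $e^{2\mathcal H_j}$ links between consecutive approximations, each of length $O(\gamma_j)$.

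By Hoeffding's inequality and a union bound, with high probability every link changes $\sum_e\xi_e\Delta_e$ by at most $C\Lambda^2\sqrt{\kappa/n}$. The remainder after the last scale is at most $C|S_t|\gamma_{j_*}/(n\gamma_t)\le C\Lambda/\sqrt n$. Adding the $O(\Lambda)$ scales and the linear term, we obtain for all $w\in\mathcal W$

$$\big|F_{t+1}(w)-F_{t+1}(w^*)-g_t(w)\big|\le C\Lambda^3\sqrt{\kappa/n}\le\epsilon/\Lambda.\tag{14}$$

The last inequality uses $n\ge\Lambda^9\kappa/\epsilon^2$ and a large enough $C_0$.

**Conclusion.** Let $w\in\mathbb B$ satisfy $g_{t+1}(w)+\epsilon/\Lambda<30\gamma_t$. Suppose $w\notin\mathcal W$. Then some $w'$ on the segment from $w^*$ to $w$ has $g_t(w')=30\gamma_t$. Convexity gives $F_{t+1}(w')-F_{t+1}(w^*)\le g_{t+1}(w)$. Applying (14) at $w'$ yields $30\gamma_t\le g_{t+1}(w)+\epsilon/\Lambda$, a contradiction.

Hence $w\in\mathcal W$, and (14) gives $g_t(w)\le g_{t+1}(w)+\epsilon/\Lambda$. ∎
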